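# A Primal-Dual Interior-Point Algorithm with a Cube-Root Iteration Bound for Convex Quadratic Constraints and Sums of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods for a problem with $N$ second-order cones reduce the duality gap by a factor $\epsilon$ in $O(\sqrt N\log\frac1\epsilon)$ iterations. We obtain $O(N^{1/3}\log\frac1\epsilon)$ iterations for minimizing a sum of Euclidean norms and a convex quadratic under convex quadratic constraints, from a well-centered strictly feasible pair. An iteration solves one Newton system with at most $4N$ right-hand sides, followed by a convex problem in at most $8N$ variables. The bound is independent of the data and of the dimensions of the cones. For a general second-order cone problem it becomes $O(N^{1/3}\log\frac1\epsilon+\sqrt{N_0}\log\frac N\epsilon)$, where $N_0$ counts the cones of dimension above four that lack a property we call anchoring. We also prove that $N^{1/3}\log\frac1\epsilon$ is the optimal order for deterministic methods that access the constraint matrix only through Newton systems, one scaling at a time. This holds for cones of large dimension and $e^{-N^{2/3}}\le\epsilon\le\frac1{36}$.

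**Keywords:** second-order conic optimization, quadratically constrained optimization, interior-point methods, primal-dual method, lower complexity bounds.

**AMS Subject Classification:** 90C25, 90C51, 90C60

## 1 Introduction

We consider the second-order conic optimization (SOCO) problem and its dual,

$$(P)\quad \min\{c^Tx : Ax=b,\ x\in\mathcal K\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\in\mathcal K\}.$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$, and $\mathcal K=\mathcal K^1\times\dots\times\mathcal K^N$ with $N\ge2$ and

$$\mathcal K^j=\{z\in\mathbf R^{n_j} : z_1\ge\|z_{2:n_j}\|\}.$$

The number of iterations of an interior-point method (IPM) for SOCO can be bounded in terms of $N$, however large the cones are. The bound $O(\sqrt N\log\frac1\epsilon)$ goes back to Nesterov and Nemirovskii [13], who also proved it for convex quadratically constrained problems. Primal-dual versions are due to Nesterov and Todd [14] and Monteiro and Tsuchiya [9]. Xue and Ye [18] treated sums of norms. Peng, Roos and Terlaky [15] and Bai, Wang and Roos [4] changed the right-hand side of the Newton system by means of a kernel function. This brought large-update methods within a factor $\log N$ of the same bound. Bounds in terms of the rank of $A$, as in [8], concern the different regime of many constraints and few variables.

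The approach of [4] raises a question. Suppose that the scaling and the right-hand sides may be chosen freely, and that the resulting directions may be combined in any way. How many successive Newton systems are needed?

We answer this question for a class that contains two basic special cases of SOCO, convex quadratic constraints and sums of norms. Call a cone *anchored* if the linear equations of $(P)$ or $(D)$ fix the inner product of its variable with a nonzero vector of the cone. Let $N_0$ be the number of cones that are neither anchored nor of dimension at most four. The results are as follows.

- From a well-centered strictly feasible pair, the duality gap is reduced by a factor $\epsilon$ in
$$O\Big(N^{1/3}\log\frac1\epsilon+\sqrt{N_0}\,\log\frac N\epsilon\Big)$$
iterations (Theorem 5.1). For quadratic constraints and sums of norms, $N_0=0$.
- Even when $N_0=0$, a deterministic method that learns about $A$ only from Newton systems needs $\Omega(\min\{N,N^{1/3}\log\frac1\epsilon\})$ of them, for $\epsilon\le\frac1{36}$. Any number of right-hand sides per system is allowed, provided the cones are correspondingly large (Theorem 5.3).

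Our iteration does more work than a classical one. It uses one Newton matrix with up to $4N$ right-hand sides, all known in advance, and solves an auxiliary problem whose size depends only on $N$. The result is therefore of interest when the cones are large. It says nothing new about linear optimization, where the auxiliary problem is as large as the original one.

The algorithm rests on the following observation. In each cone we control four coordinates of the step exactly, and the remainder only through its norm. In an anchored cone, the harm done by the remainder can be repaired on one side, primal or dual, by moving along the anchor. We therefore tilt the scaling by a factor $\tau$, so that the remainder falls mainly on that side. If the gap is of order $N\mu$, a step gains about $\sqrt{\tau N}\,\mu$ and the repair costs about $\tau^2\mu$. These balance at $\tau=N^{1/3}$.

Cube-root bounds are known for related problems at low accuracy. They originate in the maximum flow algorithm of Christiano et al. [7]. The closest earlier result is that of Chin, Mądry, Miller and Peng [6], who minimize a sum of $N$ norms with about $N^{1/3}\mathrm{poly}(1/\epsilon)$ linear systems; see also [5]. For $\ell_p$-regression with fixed $p$, exponents below $1/3$ are known with logarithmic dependence on $1/\epsilon$ [2]. We know of no earlier bound of the form $o(\sqrt N)\log\frac1\epsilon$ for quadratic constraints or sums of norms in arbitrary dimension.

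Two ingredients have clear precedents. Treating linearized constraints exactly and bounding the rest by a quadratic is the idea of sequential quadratic programming and of the gradient mapping in [12, Section 2.3]. Our one-sided neighborhood is modeled on that of Ai and Zhang [3].

Lower bounds are known for particular classes of IPMs [10, 17] and for ball and proximal oracles [1, 5]. Ours uses a resisting oracle in the sense of Nemirovski and Yudin [11], and places no restriction on the iterates.

Section 2 introduces anchored cones, the search direction and the algorithm. Section 3 collects properties of the barrier function. Section 4 analyzes one iteration, and Section 5 proves the upper and lower bounds. Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm and $x^j$ is the $j$-th block of $x$. A vector of $\mathbf R^{n_j}$ is identified with its extension by zeros to $\mathbf R^n$. We write $e^j=(1;0;\dots;0)\in\mathbf R^{n_j}$, $e=\sum_je^j$ and $\mathcal L=\ker A$. Logarithms are natural.

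## 2 Preliminaries

### 2.1 Algebraic properties of second-order cones

Let $K$ be a single second-order cone, $Q=\mathrm{diag}(1,-1,\dots,-1)$, and $\det x=x^TQx$. The cone is self-dual and $QK=K$. The reverse Cauchy–Schwarz inequality reads

$$x^Tz\ge\sqrt{\det x\,\det z},\qquad x,z\in K. \tag{1}$$

Applying it to $x$ and $Qz$ gives

$$\sqrt{\det(x+z)}\ge\sqrt{\det x}+\sqrt{\det z},\qquad x,z\in K. \tag{2}$$

Hence $\sqrt{\det}$ and $\log\det$ are concave on $K$.

**Lemma 2.1** *Let $V$ be a subspace containing $(1;0;\dots;0)$. Then $QV=V$, and the orthogonal projection onto $V$ maps $K$ into $K$. If $v\in V$ and $z\perp V$, then $z_1=0$ and $\det(v+z)=\det v-\|z\|^2$.*

**Proof:** We have $Qv=(2v_1;0;\dots;0)-v$. The projection keeps the first coordinate and does not increase the norm of the others. Finally, $z_1=0$ gives $Qz=-z$. □

If $\Delta x\in\mathcal L$ and $\Delta s\in\mathcal L^\perp$, then

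$$(x+\Delta x)^T(s+\Delta s)=x^Ts+s^T\Delta x+x^T\Delta s. \tag{3}$$

So the duality gap is an affine function of the step.

### 2.2 Anchored cones

We assume that the indices $1,\dots,N$ are partitioned into four sets.

- For $j\in J_P$ we are given $f^j\in\mathcal K^j$ with $(f^j)^Tx^j=1$ whenever $Ax=b$. Then $f^j\in\mathcal L^\perp$.
- For $j\in J_D$ we are given $f^j\in\mathcal K^j$ with $(f^j)^Ts^j=1$ whenever $A^Ty+s=c$. Then $f^j\in\mathcal L$.
- For $j\in J_S$ we have $n_j\le4$.
- The set $J_0$ contains the remaining indices, and $N_0=|J_0|$.

The cones in $J_P\cup J_D$ are *anchored*, with *anchors* $f^j$. Every SOCO problem has such a partition, since $J_0$ is unrestricted.

**Example 2.2** Let $r_j(z)$ be affine vector functions and $l_j(z)$ affine scalar functions. Consider

$$\min\Big\{l_0(z)+\sum_{j\in J_P}\|r_j(z)\| \;:\; \|r_j(z)\|^2\le l_j(z),\ j\in J_D\Big\}.$$

Write this in the form $(D)$, with variables $z$ and $t_j$ for $j\in J_P$. A norm gives the block $s^j=(t_j;r_j(z))$. The equation of $(P)$ that belongs to $t_j$ is $x^j_1=1$, so $e^j$ is an anchor. A constraint gives the block

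$$s^j=\big(\tfrac12(l_j(z)+1);\ \tfrac12(l_j(z)-1);\ r_j(z)\big),$$

which has the anchor $(1;-1;0;\dots;0)$. Thus $N_0=0$. A convex quadratic term in the objective adds one variable and one such constraint.

### 2.3 The central path and the barrier function

For $x,s\in\mathcal K$, we measure the complementarity of the $j$-th block by

$$\pi_j(x,s)=\begin{cases}\det(x^j)\,(f^j)^TQs^j, & j\in J_P,\\ \det(s^j)\,(f^j)^TQx^j, & j\in J_D,\\ \sqrt{\det x^j\,\det s^j}, & j\in J_S\cup J_0.\end{cases}$$

On the central path, $s^j=\mu Qx^j/\det x^j$ for all $j$. Then $\pi_j=\mu=x^Ts/N$ in each of the three cases. We call a strictly feasible pair $(x^0,s^0)$ *well-centered* if it satisfies the weaker condition

$$\pi_j(x^0,s^0)\ge\frac{(x^0)^Ts^0}{9N},\qquad j=1,\dots,N. \tag{4}$$

The algorithm maintains a strictly feasible pair $(x,s)$ and a parameter $\tau\in[1,N^{1/3}]$. Put $\theta_j=\tau$ for $j\in J_0$ and $\theta_j=1$ otherwise. With $\beta=\frac1{128}$, define

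$$G=x^Ts,\qquad \nu=\sum_j\theta_j,\qquad \mu=\frac G{9\nu},\qquad r=2\beta\sqrt{\tau\mu},\qquad \rho=\frac{8G}\beta. \tag{5}$$

These numbers stay fixed during an iteration. Since $\tau^3\le N\le\nu$, we have

$$\frac r{\sqrt G}=\frac1{192}\sqrt{\frac\tau\nu},\qquad \tau r\le\frac{\sqrt G}{192}. \tag{6}$$

For any $x',s'\in\mathcal K$, the barrier function is

$$\Psi(x',s')=\Big(\sum_j\max\{0,g_j(x',s')\}^2\Big)^{1/2},\qquad g_j=\log\frac{\theta_j\mu}{\pi_j}.$$

Its value is $+\infty$ if some $\pi_j$ vanishes. Every iteration will start with $\Psi(x,s)\le\beta$.

### 2.4 Re-scaling and the new search direction

Let $W$ be the diagonal matrix that multiplies the $j$-th block by $\sqrt{w_j}$, where

$$w_j=\begin{cases}\tau\,(f^j)^TQs^j, & j\in J_P,\\ \big(\tau\,(f^j)^TQx^j\big)^{-1}, & j\in J_D,\\ \sqrt{\det s^j/\det x^j}, & j\in J_S\cup J_0.\end{cases} \tag{7}$$

With $\bar A=AW^{-1}$, the scaled Newton system for a right-hand side $v$ is

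$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=v. \tag{8}$$

Its solution is $d_x=Pv$ and $d_s=(I-P)v$, where $P$ is the orthogonal projector onto $W\mathcal L$.

Let $V^j=\mathbf R^{n_j}$ for $j\in J_S$. For other $j$, let $V^j$ be spanned by $e^j$, $x^j$, $s^j$ and, if there is one, the anchor $f^j$. The space $V=V^1\times\dots\times V^N$ has dimension at most $4N$, and $WV=V$. We write $z=z_V+z_\perp$ with $z_V\in V$ and $z_\perp\perp V$.

Solving (8) for a basis of $V$ gives the spaces

$$X=PV,\qquad S=(I-P)V.$$

They are orthogonal, and $V\subseteq X\oplus S$. To $(d_x,d_s)\in X\times S$ we associate

$$\Delta x=W^{-1}d_x\in\mathcal L,\qquad \Delta s=Wd_s\in\mathcal L^\perp,\qquad \hat x=x+(\Delta x)_V,\qquad \hat s=s+(\Delta s)_V.$$

Since $x,s\in V$, equation (3) shows that the gap after a full step is

$$\hat G:=(x+\Delta x)^T(s+\Delta s)=s^T\hat x+x^T\hat s-G. \tag{9}$$

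The search direction comes from the auxiliary problem

$$\begin{aligned}\min\quad & F(d_x,d_s):=\hat G+\rho\,\Psi(\hat x,\hat s)\\ \text{s.t.}\quad & d_x\in X,\quad d_s\in S,\quad \hat x,\hat s\in\mathcal K,\quad \|(d_x)_\perp\|\le r,\quad \|(d_s)_\perp\|\le r.\end{aligned} \tag{10}$$

It need not be solved exactly. We accept any feasible point with

$$F(d_x,d_s)\le G-\tfrac12r\sqrt G. \tag{11}$$

We then take half of the step and add multiples of the anchors:

$$\begin{aligned}x^+&=x+\tfrac12\Delta x+\frac\tau4\sum_{j\in J_D}\|(d_x)^j_\perp\|^2f^j,\\ s^+&=s+\tfrac12\Delta s+\frac\tau4\sum_{j\in J_P}\|(d_s)^j_\perp\|^2f^j.\end{aligned} \tag{12}$$

### 2.5 The primal-dual algorithm

The algorithm is given in Figure 1. The vector $y$ is omitted because $s$ determines it.

> **Input:** a well-centered pair $(x^0,s^0)$ and an accuracy $\epsilon\in(0,1)$.
>
> Set $(x,s):=(x^0,s^0)$. Set $\tau:=N^{1/3}$ if $N_0=0$, and $\tau:=1$ otherwise.
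>
> **While** $x^Ts\ge\epsilon\,(x^0)^Ts^0$:
>
> 1. Compute the parameters (5) and the scaling (7).
> 2. Solve (8) for a basis of $V$.
> 3. Find a feasible point of (10) that satisfies (11).
> 4. Set $(x,s):=(x^+,s^+)$, as in (12).
> 5. If $N_0>0$, set $\tau:=\min\{N^{1/3},\ \tau\exp(\beta/(8\sqrt{N_0}))\}$.

Figure 1: Algorithm

## 3 Properties of the barrier function

By (2), each $g_j$ is convex on $\mathcal K\times\mathcal K$. So $\Psi$ is convex, and (10) is a convex problem. We need two further facts.

**Lemma 3.1** *Let $(\hat x,\hat s)$ belong to a feasible point of (10) at which $F$ is finite. At $(\hat x,\hat s)$, the gradients $\nabla_x\log\pi_j$ and $\nabla_s\log\pi_j$ lie in $\mathcal K^j\cap V^j$, and*

$$\hat x^T\nabla_x\log\pi_j+\hat s^T\nabla_s\log\pi_j\le3,\qquad (\nabla_x\log\pi_j)^T\nabla_s\log\pi_j\ge\frac1{\pi_j}.$$

**Proof:** For $j\in J_P$ the gradients are

$$\frac{2Q\hat x^j}{\det\hat x^j}\qquad\text{and}\qquad\frac{Qf^j}{(f^j)^TQ\hat s^j}.$$

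They lie in $\mathcal K^j\cap V^j$ by Lemma 2.1. The first expression in the statement equals $3$. Since $f^j\in V$, we have $(f^j)^T\hat x^j=(f^j)^T(x+\Delta x)^j=1$, so the second equals $2/\pi_j$. The case $j\in J_D$ is symmetric.

For the other indices the gradients are $Q\hat x^j/\det\hat x^j$ and $Q\hat s^j/\det\hat s^j$. The first expression equals $2$. The second equals $(\hat x^j)^T\hat s^j/\pi_j^2$, which is at least $1/\pi_j$ by (1). □

**Lemma 3.2** *If $\Psi(x,s)\le\beta$, then*

$$w_j\det x^j\ge\tfrac12\tau\mu\quad(j\in J_P\cup J_0),\qquad w_j^{-1}\det s^j\ge\tfrac12\tau\mu\quad(j\in J_D\cup J_0).$$

**Proof:** We have $\pi_j(x,s)\ge e^{-\beta}\theta_j\mu\ge\frac12\theta_j\mu$. By (7), the left-hand sides equal $\tau\pi_j$ for an anchored cone. For $j\in J_0$ they equal $\pi_j$, and then $\theta_j=\tau$. □

## 4 Analysis of one iteration

In this section $(x,s)$ is strictly feasible and $\Psi(x,s)\le\beta$.

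### 4.1 Decrease in the auxiliary problem

The Newton system enters the analysis only through the following inequality.

**Lemma 4.1** *Let $u,v\in V$ and $\zeta,\zeta'\perp V$. If $u+\zeta'\perp S$ and $v+\zeta\perp X$, then $u^Tv\le\|\zeta\|\,\|\zeta'\|$.*

**Proof:** Let $R$ be the orthogonal projector onto $(X\oplus S)^\perp$. The vector $u+\zeta'$ has no component in $S$, and $v+\zeta$ has none in $X$. Also $Ru=Rv=0$, because $V\subseteq X\oplus S$. Therefore

$$u^Tv+\zeta^T\zeta'=(u+\zeta')^T(v+\zeta)=(u+\zeta')^TR(v+\zeta)=\zeta^TR\zeta'.$$

So $u^Tv=-\zeta^T(I-R)\zeta'\le\|\zeta\|\,\|\zeta'\|$. □

**Lemma 4.2** *Problem (10) has an optimal solution, and its optimal value satisfies*

$$F^*\le G-\tfrac34r\sqrt G.$$

*In particular, step 3 of the algorithm can be carried out.*

**Proof:** Since $x$ and $s$ are interior to $\mathcal K$, equation (9) shows that the level sets of (10) are bounded. They are also closed, so a minimizer $(d_x,d_s)$ exists. Below, $\hat x$, $\hat s$ and $\hat G$ refer to this minimizer. Write $g=g(x,s)$, $\hat g=g(\hat x,\hat s)$ and $\hat\Psi=\Psi(\hat x,\hat s)$. By (6), we may assume $F^*\ge\frac34G$.

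*Optimality conditions.* At the origin, $F$ is finite and the cone and norm constraints hold strictly. So the sum and chain rules for subdifferentials apply [16, Section 23], and they provide three kinds of multipliers.

- The term $\rho\Psi$ gives $\omega\in\mathbf R^N$ with $\omega\ge0$, $\|\omega\|\le\rho$ and $\omega^T\hat g=\rho\hat\Psi$. Hence $\omega_j=0$ if $\hat g_j<0$, and $\|\omega\|=\rho$ if $\hat\Psi>0$.
- The cone constraints give $\alpha,\alpha'\in\mathcal K$ with $\alpha^T\hat x=(\alpha')^T\hat s=0$. Only their projections onto $V$ occur, so by Lemma 2.1 we may take $\alpha,\alpha'\in\mathcal K\cap V$.
- The norm constraints give $\zeta,\zeta'\perp V$ with $\zeta^Td_x=r\|\zeta\|$ and $(\zeta')^Td_s=r\|\zeta'\|$.

With gradients taken at $(\hat x,\hat s)$, put

$$\tilde s=\alpha+\sum_j\omega_j\nabla_x\log\pi_j,\qquad \tilde x=\alpha'+\sum_j\omega_j\nabla_s\log\pi_j.$$

Both vectors lie in $\mathcal K\cap V$. The stationarity conditions are

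$$W^{-1}(s-\tilde s)+\zeta\perp X,\qquad W(x-\tilde x)+\zeta'\perp S. \tag{13}$$

Let $Z=\|\zeta\|+\|\zeta'\|$. Multiplying the two vectors in (13) by $d_x$ and $d_s$, respectively, and using (9), we get

$$\hat G=G+\tilde s^T(\hat x-x)+\tilde x^T(\hat s-s)-rZ. \tag{14}$$

*An upper bound for $F^*$.* Define $\Omega\ge0$ by $\Omega^2=\sum_j\omega_j^2/(\theta_j\mu)$. Then

$$\|\omega\|\le\sqrt{\tau\mu}\,\Omega,\qquad 3\sum_j\omega_j\le3\sqrt{\nu\mu}\,\Omega=\sqrt G\,\Omega. \tag{15}$$

We have $\alpha^T(\hat x-x)\le0$ and $(\alpha')^T(\hat s-s)\le0$. Together with the concavity of $\log\pi_j$, this gives

$$\tilde s^T(\hat x-x)+\tilde x^T(\hat s-s)\le\omega^T(g-\hat g)\le\beta\|\omega\|-\rho\hat\Psi.$$

By (5) and (15), $\beta\|\omega\|\le\frac12r\Omega$. So (14) yields

$$F^*\le G+\tfrac12r\Omega-rZ. \tag{16}$$

*A lower bound for $Z$.* Apply Lemma 4.1 to (13), and then use (14):

$$\tfrac14Z^2\ge(x-\tilde x)^T(s-\tilde s)=\hat G+rZ-\tilde s^T\hat x-\tilde x^T\hat s+\tilde x^T\tilde s.$$

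By Lemma 3.1 and (15),

$$\tilde s^T\hat x+\tilde x^T\hat s\le\sqrt G\,\Omega\le\tfrac12(G+\Omega^2).$$

All terms in $\tilde x$ and $\tilde s$ lie in the self-dual cone $\mathcal K$, and $\pi_j(\hat x,\hat s)\le\theta_j\mu$ whenever $\omega_j>0$. So Lemma 3.1 also gives $\tilde x^T\tilde s\ge\Omega^2$. Thus

$$\tfrac14Z^2\ge\hat G-\tfrac12G+\tfrac12\Omega^2. \tag{17}$$

We claim that $\hat G+\frac14\Omega^2\ge\frac34G$. If $\hat\Psi=0$, then $\hat G=F^*\ge\frac34G$. If $\hat\Psi>0$, then $\Omega^2\ge\rho^2/(\tau\mu)\ge8G$, while $\hat G\ge-G$ by (9). This proves the claim.

Now (17) gives $Z^2\ge G+\Omega^2$, whence $Z\ge\frac34\sqrt G+\frac12\Omega$. Substitution in (16) completes the proof. □

### 4.2 The step and its repair

**Lemma 4.3** *The pair $(x^+,s^+)$ is strictly feasible. With the parameters (5) of the current iteration,*

$$\Psi(x^+,s^+)\le\tfrac78\beta,\qquad (x^+)^Ts^+\le\Big(1-\frac1{800}\sqrt{\frac\tau\nu}\Big)G.$$

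**Proof:** The linear equations are preserved, because the anchors added to $x$ lie in $\mathcal L$ and those added to $s$ lie in $\mathcal L^\perp$.

From (11) and $\hat G\ge-G$ we get $\Psi(\hat x,\hat s)\le2G/\rho=\beta/4$. The midpoints $\bar x=\frac12(x+\hat x)$ and $\bar s=\frac12(s+\hat s)$ lie in $V$ and in the interior of $\mathcal K$. By convexity,

$$\Psi(\bar x,\bar s)\le\tfrac58\beta. \tag{18}$$

We compare $(x^+,s^+)$ with $(\bar x,\bar s)$ block by block. For $j\in J_S$ they coincide.

*Blocks without repair.* For $j\in J_P\cup J_0$ we have $(x^+)^j=\bar x^j+(d_x)^j_\perp/(2\sqrt{w_j})$. By (2), $\det\bar x^j\ge\frac14\det x^j$. Lemmas 2.1 and 3.2 therefore give

$$\det(x^+)^j\ge(1-\delta_j)\det\bar x^j,\qquad \delta_j:=\frac{2\|(d_x)^j_\perp\|^2}{\tau\mu}.$$

In the same way, for $j\in J_D\cup J_0$,

$$\det(s^+)^j\ge(1-\delta'_j)\det\bar s^j,\qquad \delta'_j:=\frac{2\|(d_s)^j_\perp\|^2}{\tau\mu}.$$

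Define $\delta_j$ and $\delta'_j$ by these formulas for all $j$. Then $\sum_j(\delta_j+\delta'_j)\le4r^2/(\tau\mu)=16\beta^2$.

*Blocks with repair.* Let $j\in J_P$ and $\eta=\frac12(\Delta s)^j_\perp$. By (7) and (12),

$$(s^+)^j=\bar s^j+\eta+tf^j,\qquad t=\frac{\|\eta\|^2}{(f^j)^TQs^j}.$$

Since $(f^j)^TQ\bar s^j\ge\frac12(f^j)^TQs^j$, we obtain

$$\det(s^+)^j=\det\bar s^j-\|\eta\|^2+2t\,(f^j)^TQ\bar s^j+t^2\det f^j\ge\det\bar s^j.$$

Moreover $(f^j)^TQ(s^+)^j\ge(f^j)^TQ\bar s^j$. The symmetric statements hold for $(x^+)^j$ with $j\in J_D$.

Every block of $x^+$ and $s^+$ thus has a positive determinant and a positive first coordinate. So the pair is strictly feasible. In all cases

$$\pi_j(x^+,s^+)\ge(1-\delta_j)(1-\delta'_j)\,\pi_j(\bar x,\bar s).$$

Using (18) and $-\log(1-\delta)\le2\delta$ for $0\le\delta\le\frac12$, we get

$$\Psi(x^+,s^+)\le\tfrac58\beta+32\beta^2=\tfrac78\beta.$$

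Finally, by (3), adding $tf^j$ raises the gap by exactly $t$. The coefficients of the anchors in (12) sum to at most $\frac12\tau r^2$. By (11) and (6),

$$(x^+)^Ts^+\le\tfrac12(G+\hat G)+\tfrac12\tau r^2\le G-\Big(\frac14-\frac1{384}\Big)r\sqrt G\le\Big(1-\frac1{800}\sqrt{\frac\tau\nu}\Big)G.$$

This proves the lemma. □

## 5 Iteration bounds

### 5.1 Complexity of the algorithm

**Theorem 5.1** *Given a partition as in Section 2.2 and a well-centered pair $(x^0,s^0)$, the algorithm finds a strictly feasible pair with $x^Ts<\epsilon\,(x^0)^Ts^0$ in at most*

$$800\sqrt{N^{2/3}+N_0}\;\log\frac1\epsilon+342\sqrt{N_0}\,\log N+2$$

*iterations. For the problems of Example 2.2 the bound is $800N^{1/3}\log\frac1\epsilon+2$.*

**Proof:** Initially all $\theta_j$ equal $1$, so $\Psi(x^0,s^0)=0$ by (4).

Suppose that an iteration starts with $\Psi\le\beta$. By Lemma 4.3, the new pair has $\Psi\le\frac78\beta$ with respect to the old parameters. The gap decreases and $\nu$ does not, so $\mu$ decreases. This cannot increase $\Psi$. Step 5 raises each $g_j$ with $j\in J_0$ by at most $\beta/(8\sqrt{N_0})$, and hence raises $\Psi$ by at most $\beta/8$. So the next iteration also starts with $\Psi\le\beta$.

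After at most $342\sqrt{N_0}\log N+1$ iterations we have $\tau=N^{1/3}$. From then on $\nu/\tau\le N^{2/3}+N_0$, and Lemma 4.3 gives the bound. □

For the cost of an iteration, write $A=(A_1,\dots,A_N)$ according to the blocks. We count square roots, logarithms and exponentials as single operations.

**Proposition 5.2** *Once the matrices $A_jA_j^T$ have been computed, an iteration takes $O(mn+Nm^2+m^3+N^4\log N)$ operations.*

**Proof:** Let the columns of $U$ be orthonormal bases of the spaces $V^j$. Forming $\bar AU$ costs $O(mn)$. Forming and factoring $\bar A\bar A^T=\sum_jw_j^{-1}A_jA_j^T$ costs $O(Nm^2+m^3)$. The matrix

$$M=U^TPU=I-(\bar AU)^T(\bar A\bar A^T)^{-1}\bar AU$$

then costs $O(Nm^2+N^2m)=O(Nm^2+N^3)$.

If $d_x=PUu$, then $(d_x)_V=UMu$ and $\|(d_x)_\perp\|^2=u^T(M-M^2)u$. The same holds for $d_s$, with $I-M$ in place of $M$. So (10) can be written in at most $8N$ coordinates, and its functions and their subgradients cost $O(N^2)$ to evaluate. By Lemma A.1, step 3 costs $O(N^4\log N)$. Recovering $d_x$ and $d_s$ costs $O(mn)$. □

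The first three terms are the cost of a classical iteration with dense data. The last term depends only on $N$.

### 5.2 A matching lower bound

By a *Newton method of width $q$* we mean a deterministic procedure of the following kind. It is given $\mathcal K$, $b$, $c$, the anchors and a starting pair, but not $A$. In each *round* it chooses

- a symmetric positive definite block diagonal matrix $W$, each block of which is a multiple of the identity plus a matrix of rank at most $q$, and
- at most $q$ right-hand sides.

It then receives the exact solutions of (8). Its computations between rounds are unrestricted.

The blocks of a Nesterov–Todd scaling differ from a multiple of the identity by a matrix of rank at most two. So the kernel-function methods of [4, 15] have width two. The algorithm of Figure 1 has width $4N$ and uses one round per iteration.

**Theorem 5.3** *Let $N\ge256$, $q\ge1$, $0<\epsilon\le\frac1{36}$, and $n_j\ge2N(q+1)$ for all $j$. Consider a Newton method of width $q$ that uses at most*

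$$\min\Big\{\frac N2,\ \frac1{18}N^{1/3}\log\frac1\epsilon\Big\}$$

*rounds. Then there is a problem with all cones anchored, and a well-centered pair $(x^0,s^0)$, for which the method does not return a feasible pair with $x^Ts<\epsilon\,(x^0)^Ts^0$.*

**Proof:** Let $h^j=(0;\frac12;0;\dots;0)$ for all $j$. Take $x^0=e$, $s^0=c=e-h$ and $f^j=e^j$. We will choose a subspace $\mathcal L$ of dimension $N$ that is orthogonal to all $e^j$. Then all indices lie in $J_P$, all $\pi_j(x^0,s^0)$ equal $1$, and $(x^0)^Ts^0=N$. Problem $(P)$ amounts to

$$\max\{h^Tz : z\in\mathcal L,\ \|z^j\|\le1\text{ for all }j\}.$$

We fix $\mathcal L$ gradually while answering the rounds.

*The state.* We maintain a product of subspaces $E=E^1\times\dots\times E^N$ that contains $h$. Inside $E$ we maintain orthogonal subspaces $\mathcal L_t$ and $\mathcal M_t$, with all $e^j\in\mathcal M_t$. The vectors $d_x,d_s$ returned in the first $t$ rounds will be correct for every $\mathcal L$ with

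$$\mathcal L_t\subseteq\mathcal L\subseteq\mathcal M_t^\perp. \tag{19}$$

We also maintain a vector $a\in E$, a set $J$ of $N-t$ indices, and numbers $\sigma>0$ and $\lambda_j\ge0$. Write $\lambda a$ for the vector with blocks $\lambda_ja^j$. The invariants are:

1. $a\perp\mathcal M_t$. Moreover $\|a^j\|^2=1-\sigma$ for $j\in J$, and $\|a^j\|=1$ for $j\notin J$.
2. For each $l\in\mathcal L_t$, the number $(l^j)^Ta^j$ is the same for all $j\in J$.
3. $h-\lambda a\perp\mathcal L_t$, and $\sum_j\lambda_j=h^Ta-\epsilon N$.

With $\Lambda=\sum_{j\in J}\lambda_j$, they imply

$$a^T(h-\lambda a)=\epsilon N+\sigma\Lambda. \tag{20}$$

Initially $E^j=\mathrm{span}\{e^j,h^j\}$, $\mathcal L_0=\{0\}$, $\mathcal M_0=\mathrm{span}\{e^1,\dots,e^N\}$, $a=h$, $\sigma=\frac34$ and $\lambda_j=\frac14-\epsilon$. Thus $\sigma\Lambda\ge N/6$.

Put $T=(N/32)^{1/3}\ge2$. Each round will multiply both $\sigma$ and $\Lambda$ by $1-1/T$. For $t\le\frac1{18}N^{1/3}\log\frac1\epsilon$ we then have

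$$\sigma\Lambda\ge\frac N6\,16^{-t/T}\ge\frac N6\sqrt\epsilon\ge\epsilon N. \tag{21}$$

*Preparing round $t+1$.* Enlarge each $E^j$ by the $j$-th blocks of the right-hand sides and by the range of the low-rank part of the $j$-th block of $W$. Then $WE=E$, and $W$ acts on the orthogonal complement of $E^j$ in $\mathbf R^{n_j}$ as a positive scalar $\sqrt{w_j}$. For $j\in J$, choose a unit vector $u^j$ in that complement. This is possible because each round, including the later addition of $u^j$, raises $\dim E^j$ by at most $2q+1$.

Let $k\in J$ minimize $w_j$ over $J$, and put $J'=J\setminus\{k\}$. Then $|J'|\ge N/2$. Redistribute $\Lambda$ so that $\lambda_k=\Lambda/T$ and the rest is shared equally by $J'$. By invariant 2, this preserves invariant 3.

For real $\xi$ and $\eta$ define

$$z(\xi,\eta)=\sqrt\sigma\Big(\xi u^k+\frac\eta{\sqrt T}\sum_{j\in J'}u^j\Big),\qquad p=z(1,1).$$

We claim that some $z=z(\xi,\eta)$ satisfies

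$$(p-z)^TW^2z=0,\qquad (\lambda p)^Tz=\epsilon N+\sigma\Lambda. \tag{22}$$

The first equation describes the ellipse

$$w_k\,\xi(\xi-1)=\frac1T\Big(\sum_{j\in J'}w_j\Big)\eta(1-\eta).$$

The left-hand side of the second equation is

$$\frac{\sigma\Lambda}T\Big(\xi+\big(1-\tfrac1T\big)\eta\Big).$$

It vanishes at the point $(0,0)$ of the ellipse. At the point of the ellipse with $\eta=\frac12$ and $\xi>0$, the choice of $k$ gives $\xi^2\ge N/(8T)=4T^2$. There the left-hand side is at least $2\sigma\Lambda$, which is at least $\epsilon N+\sigma\Lambda$ by (21). Since the ellipse is connected, the claim follows.

*Answering the round.* Put $l=a+z$ and

$$\mathcal L_{t+1}=\mathcal L_t+\mathbf Rl,\qquad \mathcal M_{t+1}=(E+\mathbf RW^2z)\cap\mathcal L_{t+1}^\perp.$$

Both $a$ and $z$ are orthogonal to $\mathcal M_t$, so $\mathcal M_t\subseteq\mathcal M_{t+1}$.

The space $E'=E+\mathbf RWz$ contains $W\mathcal L_{t+1}$, and the orthogonal complement of $W\mathcal L_{t+1}$ in $E'$ is $W^{-1}\mathcal M_{t+1}$. Each right-hand side lies in $E'$. It therefore splits as $d_x+d_s$ with $d_x\in W\mathcal L_{t+1}$ and $d_s\in W^{-1}\mathcal M_{t+1}$. We return this splitting, which solves (8) for every $\mathcal L$ satisfying (19) with $t+1$ in place of $t$.

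*Restoring the invariants.* Replace $a$ by $a+p$, $J$ by $J'$, and $\sigma$ by $(1-1/T)\sigma$. In the following checks, $a$ and $\sigma$ denote the old values.

For invariant 1, write $a+p=l+(p-z)$. The vector $p-z$ is orthogonal to $E$ and, by (22), to $W^2z$. So $a+p\perp\mathcal M_{t+1}$. The block norms are as required because $p^j\perp E^j$.

For invariant 2, the inner products with vectors of $\mathcal L_t$ do not change. For the new vector $l$ and $j\in J'$, we have $(l^j)^T(a+p)^j=1-\sigma+\sigma\eta/T$, which does not depend on $j$.

For invariant 3, we have $h^Tp=0$ and $\lambda p\perp\mathcal L_t$. By (20) and (22),

$$l^T(h-\lambda a-\lambda p)=a^T(h-\lambda a)-(\lambda p)^Tz=0.$$

Finally, add the vectors $u^j$ to $E$. This completes the round.

*Two indistinguishable problems.* Suppose that the method stops after $t$ rounds. Extend $\mathcal L_t+\mathbf Ra$ and $\mathcal L_t$, by vectors orthogonal to $E$, to subspaces $\mathcal L'$ and $\mathcal L''$ of dimension $N$. Both satisfy (19).

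In each case, take as rows of $A$ an orthonormal basis of the orthogonal complement that starts with $e^1,\dots,e^N$ and runs through $\mathcal M_1,\mathcal M_2,\dots$ in order. These initial rows are fixed as the rounds proceed. Then $b=(1;\dots;1;0;\dots;0)$, and the vectors $\Delta y$ also agree in the two problems. So the method returns the same pair $(x,s)$ for both.

Assume that this pair is feasible for both problems. We have $x-e\in\mathcal L''$, $h-\lambda a\perp\mathcal L''$ and $\|(x-e)^j\|\le1$. Hence

$$h^T(x-e)=(\lambda a)^T(x-e)\le\sum_j\lambda_j=h^Ta-\epsilon N.$$

Since $a\in\mathcal L'$, we have $a^Ts=a^Ts^0=-h^Ta$. As $e+a\in\mathcal K$, it follows that $e^Ts\ge h^Ta$. Therefore

$$x^Ts=e^Ts+(x-e)^Ts^0=e^Ts-h^T(x-e)\ge\epsilon N.$$

So the method fails on at least one of the two problems. □

Theorems 5.1 and 5.3 together give the following.

**Corollary 5.4** *Let $N\ge256$, $q\ge4N$ and $e^{-N^{2/3}}\le\epsilon\le\frac1{36}$. Consider problems with $N$ anchored cones of unrestricted dimension and a well-centered starting pair. The least worst-case number of rounds in which a Newton method of width $q$ reduces the duality gap by the factor $\epsilon$ is*

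$$\Theta\Big(N^{1/3}\log\frac1\epsilon\Big).$$

## 6 Conclusions and remarks

For anchored cones, the number of successive Newton systems needed from a well-centered pair grows like the cube root of the number of cones, once $4N$ right-hand sides are allowed. In the range of Corollary 5.4, further right-hand sides do not help a deterministic method, and neither does any choice of kernel function, step size or neighborhood.

We have not improved the classical bound for all SOCO problems. When $N_0$ is of order $N$, Theorem 5.1 gives only $O(\sqrt N\log\frac N\epsilon)$. Without an anchor we do not know in advance on which side a cone can be repaired, and it is open whether the term $\sqrt{N_0}$ is necessary.

Theorem 5.3 does not cover randomized methods, or several scalings in the same round. Finally, the constants have not been optimized, and the algorithm has not been tested numerically.

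## A A technical lemma

We use the ellipsoid method [11] in the following form. Suppose that a convex set in $\mathbf R^k$ lies in a known ball of radius $R_1$ and contains a ball of radius $R_0$. Then a convex function can be minimized over it, to within a fraction $\delta$ of its range, in $O(k^2\log(2R_1/(\delta R_0)))$ steps. Each step takes $O(k^2)$ operations and one separating hyperplane or subgradient.

**Lemma A.1** *Let $\Psi(x,s)\le\beta$. In the coordinates of Proposition 5.2, a feasible point of (10) satisfying (11) can be found in $O(N^4\log N)$ operations.*

**Proof:** For $u$ interior to a second-order cone $K$, let $\|\cdot\|_u$ be the norm defined by the Hessian of $-\log\det$ at $u$. For interior $u,v$ and $z\in K$,

$$\|z\|_u\le\frac{2u^TQz}{\det u}\le\frac{4(u^Tv)(v^Tz)}{\det u\,\det v}. \tag{23}$$

Also, for any $z$, $\|z\|_u\le\delta$ implies $\delta u\pm z\in K$. To verify these statements, use an automorphism to move $u$ (or $v$, for the second inequality) to $(1;0;\dots;0)$, where the Hessian is $2I$.

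Put

$$x'=x+\mu\sum_{j\in J_D}f^j,\qquad s'=s+\mu\sum_{j\in J_P}f^j.$$

This pair corresponds to a feasible point $d^0$ of (10) that has no component outside $V$. It satisfies $(x')^Ts'\le2G$ and $\Psi(x',s')\le\beta$, so $F(d^0)\le10G$. Moreover $\det(x')^j\det(s')^j\ge\mu^2/4$ for all $j$; for an anchored cone this product is at least $2\mu\pi_j(x,s)$.

Give $X\times S$ the Euclidean norm whose square is

$$\sum_j\Big(\|(\Delta x)^j_V\|^2_{(x')^j}+\|(\Delta s)^j_V\|^2_{(s')^j}\Big)+\frac{\|(d_x)_\perp\|^2+\|(d_s)_\perp\|^2}{r^2}.$$

Let $C$ be the set of feasible points with $F\le11G$. On $C$ we have

$$(s')^T\hat x+(x')^T\hat s=\hat G+(x')^Ts'\le13G.$$

By (23), $C$ lies in a ball of radius $O(\nu^2\sqrt N)$ around $d^0$.

Conversely, a point at distance $\delta\le\frac12$ from $d^0$ is feasible. There each $\pi_j$ is at least $(1-\delta)^3\pi_j(x',s')$, and so

$$F\le10G+4\delta G+6\delta\rho\sqrt N.$$

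Hence $C$ contains a ball of radius $\Omega(1/\sqrt N)$.

The range of $F$ on $C$ is at most $12G$. By Lemma 4.2, an absolute accuracy of $\frac14r\sqrt G=\Omega(G/\sqrt\nu)$ suffices for (11). Since $\nu\le N^{4/3}$, the ellipsoid method needs $O(N^2\log N)$ steps of cost $O(N^2)$. □
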